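\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{them}{Theorem}
\newtheorem{asmp}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Efficient estimation of discrete Markov decision models\\
with a large state space and a discount factor near one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the structural parameter of a \textit{discrete Markov decision model} (DMD) while evaluating its Bellman equation only at the $N$ states in the data.
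Imaizumi (2015) gave an asymptotic normality theorem for an estimator of this kind.
That theorem fixes the discount factor $\beta$, requires a value function with $m\ge 3p/2$ derivatives in the $p$ state variables, and assumes that an error in the value function moves the score only at second order.
We propose an \textit{exponential temporal difference method} (ExpTD), which needs only $m>p/2$ and no such orthogonality.
It uses $O(N)$ Bellman evaluations, allows non-logit shocks, and requires no mixing of the state process.
Its first stage is $\sqrt N$-consistent uniformly over all $\beta\in[0,1)$ and all sizes of the state space.
Its second stage is asymptotically normal, with the inverse Fisher information as covariance, whenever $N(1-\beta)\to\infty$.
Both thresholds are sharp for estimators that evaluate rewards only at observed states: the efficient limit is unattainable when $N(1-\beta)$ is bounded, and the uniform $\sqrt N$ rate is unattainable when $m<p/2$.
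\end{abstract}

\section{Introduction}

A \textit{discrete Markov decision model} (DMD), or dynamic discrete choice model, explains observed choices as the solution of a dynamic program.
Since \citet{Rust1987}, it has been a standard tool for recovering the preferences of forward-looking agents.
Its likelihood contains the solution of a Bellman equation with one unknown per state, so the exact likelihood is out of reach when there are many state variables.

\citet{Imaizumi2015} addressed this problem with the statistical least square temporal difference method (SLSTD).
It expands the value function in basis functions and fits the weights by stochastic approximation along the observed states.
His main theorem states that the resulting estimator is consistent and asymptotically normal.
The normality requires a value function with $m\ge 3p/2$ derivatives in $p$ variables, a Donsker condition, and an orthogonality condition on the score.
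Later work obtained $\sqrt N$ inference from orthogonal moments or penalized sieves \citep{AE2025,LS2022,Nguyen2025,LBK2025}.

All of these results hold the discount factor $\beta$ fixed.
The usual bound on the error of an approximate value function is its Bellman residual divided by $1-\beta$.
This factor is large when decisions are frequent: \citet{Rust1987} works with $\beta=0.9999$.
It is therefore natural to ask how patient the agents may be, relative to the sample size $N$, before a cheap approximate solution loses statistical accuracy.

The purpose of this paper is to answer this question.
We propose an \textit{exponential temporal difference method} (ExpTD).
Like the SLSTD, it stores only a vector of weights and evaluates the Bellman equation only at observed states.
It differs in expanding exponentials of the value function, which makes the recursion globally stable at a rate that does not depend on $\beta$.

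We obtain three results.
First, if $m>p/2$, a pilot estimator is $\sqrt N$-consistent, with a finite sample bound that involves neither $\beta$, nor the number of states, nor a mixing time.
Second, one scoring step from the pilot is asymptotically normal and efficient whenever $N(1-\beta)\to\infty$.
Thus the smoothness requirement of \citet{Imaizumi2015} is divided by three, his Donsker and orthogonality conditions are removed, and the effective horizon $1/(1-\beta)$ may be any $o(N)$.
Third, lower bounds show that neither threshold can be improved by a method that evaluates rewards only at observed states.
To our knowledge, no earlier estimator based on an approximated value function has guarantees that are uniform in the discount factor.

Section 2 sets out the model and reviews earlier methods.
Section 3 defines the ExpTD, Section 4 states the theory, and Section 5 concludes.
All proofs are in the Appendix.

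\section{Model and existing methods}

\subsection{Model}

The state space $\cS\subset[0,1]^p$ is a finite set of arbitrary size, and the action space $\cA$ is finite.
The parameter space $\Theta\subset\R^d$ is compact and convex.
An agent in state $s$ sees a private shock $\epsilon$, drawn independently in each period, and chooses $a\in\cA$.
She receives $u(s,a,\epsilon;\theta)$ and moves to $s'$ with probability $P(s'|s,a)$.
Future rewards are discounted by $\beta\in[0,1)$.
As in the SLSTD, the researcher knows $\beta$ and the law of $\epsilon$, and can evaluate $u$ and $P$.

For $x\in\R^{\cA}$ and $f:\cS\to\R$, define
\[
G(s,x;\theta):=E\max_{a}\{u(s,a,\epsilon;\theta)+x_a\},\qquad
Qf(s):=\Big(\beta\sum_{s'}P(s'|s,a)f(s')\Big)_{a\in\cA}.
\]
The function $G$ is convex in $x$, and $G(s,x+y\one;\theta)=G(s,x;\theta)+y$ for $y\in\R$.
Its gradient in $x$ is the vector of choice probabilities.
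The Bellman operator, and the choice probabilities under a continuation value $f$, are therefore
\[
\cT_\theta f(s):=G(s,Qf(s);\theta),\qquad \pi_{\theta,f}(s):=\nabla_xG(s,Qf(s);\theta).
\]
The value function $V_\theta$ is the unique solution of the Bellman equation $V_\theta=\cT_\theta V_\theta$.
Choices depend only on differences of values, so we fix a reference state $s^\circ\in\cS$ and put
\[
v_\theta:=V_\theta-V_\theta(s^\circ),\qquad \pi_\theta:=\pi_{\theta,v_\theta}.
\]
Note that $v_\theta-\cT_\theta v_\theta$ is constant on $\cS$.

We observe $(s_{i,t},a_{i,t})$ for $n$ independent and identically distributed agents over $T$ periods.
The agents follow $\pi_0:=\pi_{\theta_0}$.
We keep $T$ fixed, take $n$ even, and write $N=nT$.
Let $\mu$ be the average over $t=1,\dots,T$ of the law of $s_{i,t}$.
The symbols $E_\mu$, $\Var$ and $\Cov$ refer to $s\sim\mu$.
We write $|\cdot|$ for the Euclidean norm and $\|f\|^2:=E_\mu|f(s)|^2$, where a function of $(s,a)$ is read as a vector indexed by $a$.
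The score and the Fisher information of the exact likelihood, conditional on the initial states, are
\[
\sigma(s,a):=\nabla_\theta\log\pi_\theta(a|s)\big|_{\theta=\theta_0},\qquad
I:=E_\mu\sum_a\pi_0(a|s)\sigma(s,a)\sigma(s,a)^\top .
\]

\paragraph{Remark}
In the logit model, $u=\bar u(s,a;\theta)+\epsilon_a$ with independent centered type-I extreme value shocks, and $G=\log\sum_a\exp(\bar u(s,a;\theta)+x_a)$.
Our lower bounds use this model.
Our estimator does not require it.

\subsection{The Curse of Dimensionality and Existing Methods}

The number of states typically grows exponentially in $p$.
This limits full solution methods and the tabular estimators of \citet{HM1993} and \citet{AM2002}.
Interpolation and sieve methods reduce the number of unknowns \citep{KW1994,ABBJ2013,KMMS2021}.
Nested simulation needs no smoothness in the state \citep{Grill2019,MRZ2025}, but it evaluates the model at new states, and its cost bounds diverge as $\beta\to1$.

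The SLSTD builds on the temporal difference (TD) method of \citet{Sutton1988}.
With $k$ basis functions, Theorem 1 of \citet{Imaizumi2015} requires $k/\sqrt N+k^{1/2-m/p}=O(N^{-1/4})$, which forces $m\ge3p/2$.
The rate $N^{-1/4}$ is used together with his Assumption 2-5, under which the score responds only quadratically to an error in the value function.

Several later estimators build in such an orthogonality.
\citet{AE2025} combine TD learning with locally robust moments and a first stage estimate of the choice probabilities.
\citet{Nguyen2025} uses neural networks inside the nested pseudo likelihood map.
\citet{LBK2025} give efficient estimators for functionals of a nonparametric reward under rate conditions on the nuisance estimates.
\citet{LS2022} instead reach efficiency by penalizing the equilibrium condition of a sieve.
The methods of \citet{AE2025} and \citet{LBK2025} do not need to know $P$, and in this respect they are more general than ours.
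All four treat $\beta$ as fixed.

The closest work on the recursion itself is in reinforcement learning.
\citet{TR1997} show that the linear Bellman operator of a fixed policy is a contraction in $L^2$ of its stationary law.
For that linear problem, \citet{Ollivier2018} and \citet{LO2021} observe that TD controls a Dirichlet seminorm of the error with no factor $1/(1-\beta)$, and \citet{Ollivier2018} notes that this seminorm controls differences of values.
For the nonlinear logit operator, \citet{LK2025} prove a contraction on a neighborhood of the solution that shrinks as $\beta\to1$; they reach this neighborhood by reweighting and annealing.
Lemma \ref{lem:key} below is a nonlinear inequality that is global and uniform in $\beta$.

\section{Proposed Method}

The ExpTD has three parts: (i) a basis approximation of exponentials of the value function, (ii) a stochastic approximation of the weights, and (iii) the estimation of $\theta$.
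It takes as inputs a smoothness index $m>p/2$ and a bound $B$ on the H\"older norm of $v_\theta$ (Assumption \ref{asm:model} below).
It also uses positive tuning constants $\lambda,b,\eta,K$.

We first fix the basis.
Take an orthonormal basis of $L^2(\R^p)$ of compactly supported tensor wavelets whose regularity exceeds $m$.
List those whose support meets $[0,1]^p$ as $\varphi_1,\varphi_2,\dots$, in order of their resolution levels $\nu_j\ge0$, with the scaling functions at level $0$.
Fix $m'\in(p/2,m)$ and put
\begin{equation}\label{eq:basis}
\phi_j:=2^{-\nu_jm'}\{\varphi_j-\varphi_j(s^\circ)\},\qquad
b_j:=b\,(\nu_j+1)2^{-\nu_j(m-m'+p/2)},\qquad k:=\lceil N^{p/(2m')}\rceil .
\end{equation}
Let $\phi:=(\phi_1,\dots,\phi_k)$ and $\cB_k:=\prod_{j\le k}[-b_j,b_j]$.

\subsection{Method Outline}

\paragraph{(i) Basis Approximation of the Exponentiated Value Function :}
For $y\in[-2B,2B]$ and $w\in\R^{2k+2}$, define
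\[
\Phi(s,y):=\big(e^{\lambda y}-1,\ e^{\lambda y}\phi(s),\ 1-e^{-\lambda y},\ -e^{-\lambda y}\phi(s)\big),
\qquad F_w(s,y):=w^\top\Phi(s,y).
\]
The approximate value $f_w(s)$ is the smallest zero of $F_w(s,\cdot)$ in $[-2B,2B]$.
If there is no zero, we set $f_w(s)=-2B$ when $F_w(s,\cdot)$ is positive and $f_w(s)=2B$ when it is negative.
Computing $f_w(s)$ amounts to solving a quadratic equation in $e^{\lambda y}$.

To see the meaning of this form, suppose that $1+\phi^\top\alpha^{\pm}$ approximates $e^{\mp\lambda v_\theta}$.
Then $w=(1,\alpha^+,0,0)$ gives $F_w\approx e^{\lambda(y-v_\theta)}-1$, and $w=(0,0,1,\alpha^-)$ gives $F_w\approx1-e^{-\lambda(y-v_\theta)}$.
Both vanish near $y=v_\theta(s)$.
The weights are kept in one of the two boxes
\[
\cW_1:=[0,1]\times\cB_k\times[0,1]\times\cB_k,\qquad
\cW_2:=\{1\}\times\cB_k\times\{0\}\times\{0\}.
\]

\paragraph{(ii) Stochastic Approximation of the Weights :}
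Step $\ell=1,\dots,n/2$ uses agents $2\ell-1$ and $2\ell$.
Let $Z_\ell$ be the list of their $2T$ state-action pairs.
For each of the two agents, draw one period uniformly and independently, and call the corresponding states $s_\ell$ and $\tilde s_\ell$.
These are independent draws from $\mu$.

Given $\theta$ and one of the boxes, start from $w_1=(1,0,0,0)$.
At step $\ell$, put $f_\ell:=f_{w_\ell}$, $\Phi_\ell:=\Phi(s_\ell,f_\ell(s_\ell))$ and
\[
\Delta_\ell:=(f_\ell-\cT_\theta f_\ell)(s_\ell)-(f_\ell-\cT_\theta f_\ell)(\tilde s_\ell).
\]
With $\Pi$ the Euclidean projection onto the box, update
\begin{equation}\label{eq:update}
w_{\ell+1}:=\begin{cases}
\Pi(w_\ell+\eta\Delta_\ell\Phi_\ell),&\text{if }\Delta_\ell\,w_\ell^\top\Phi_\ell\le0,\\
w_\ell,&\text{otherwise.}
\end{cases}
\end{equation}
The fitted choice probabilities at step $\ell$ are $\hat\pi_{\theta,\ell}:=\pi_{\theta,f_\ell}$.
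They depend only on the steps before $\ell$.

\paragraph{(iii) Parameter Estimation :}
The first stage runs \eqref{eq:update} on $\cW_1$ and measures the fit of $\theta$ by
\[
\mathcal L_r(\theta):=\sum_{\ell\le r}\ \sum_{(s,a)\in Z_\ell}\log\hat\pi_{\theta,\ell}(a|s).
\]
Let $J:=\lceil\log_4n\rceil$ and $r_j:=\lceil2^{j-J}n/2\rceil$, and let $\Theta_j$ be a maximal $2^{-j}$-separated subset of $\Theta$.
Fix any $\theta^{(0)}\in\Theta$.
For $j=1,\dots,J$, choose
\begin{equation}\label{eq:zoom}
\theta^{(j)}\in\arg\max\big\{\mathcal L_{r_j}(\theta):\ \theta\in\Theta_j,\ |\theta-\theta^{(j-1)}|\le3K2^{-j}\big\}.
\end{equation}
The pilot estimator is $\tilde\theta:=\theta^{(J)}$.

The second stage runs \eqref{eq:update} on $\cW_2$, at $\tilde\theta$ and at the $d$ points $\tilde\theta+N^{-1/2}\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector.
It estimates the score by the vector $\hat\sigma_\ell$ with entries
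\[
\hat\sigma_{\ell,i}(s,a):=\sqrt N\left(\frac{\hat\pi_{\tilde\theta+N^{-1/2}\mathbf e_i,\ell}(a|s)}{\hat\pi_{\tilde\theta,\ell}(a|s)}-1\right).
\]
The first $\bar r:=\lceil\sqrt{N/(1-\beta)}\,\rceil$ steps serve as a burn-in.
With $\sum^*$ denoting the sum over $\bar r<\ell\le n/2$ and $(s,a)\in Z_\ell$, the final estimator is
\begin{equation}\label{eq:onestep}
\hat\theta:=\tilde\theta+\hat I^{-1}\frac1N\sum\nolimits^*\hat\sigma_\ell(s,a),\qquad
\hat I:=\frac1N\sum\nolimits^*\hat\sigma_\ell(s,a)\hat\sigma_\ell(s,a)^\top .
\end{equation}
If one of the $d$ points leaves $\Theta$, or $\hat I$ is singular, we set $\hat\theta=\tilde\theta$.

\subsection{Implementation and Discussion}\label{sec:impl}

The tuning constants are chosen in the following order: $\lambda\ge2L^4|\cA|^2$, with $L$ as in Section \ref{sec:theory}; then $b$ large enough; then $\eta$ small enough; then $K$ large enough.
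The required sizes depend only on $p,m,m',|\cA|,T,\Theta,B,L$, the wavelet and the earlier choices.
They do not depend on $N$, $\beta$ or $|\cS|$.

Round $j$ of \eqref{eq:zoom} compares at most $(6K+1)^d$ points, and $\sum_jr_j=O(n)$.
Hence the whole procedure, including the global search over $\Theta$, evaluates $G$ and $\nabla_xG$ only $O(N)$ times, always at observed states.
It stores $O(k)=o(N)$ weights.
The projection acts coordinatewise, and $\phi(s)$ has $O(\log k)$ nonzero entries.
So a step reads or changes only $O(\log N)$ weights when each state has a bounded number of successors.

Several ingredients are borrowed.
Exponentiated value functions are used by \citet{Todorov2006} for linearly solvable control problems, and exponential test functions are classical for elliptic equations with quadratic gradient terms \citep{BMP1992}.
Defining a prediction as a zero of a linear form comes from defensive forecasting \citep{VTS2005}.
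The skipped update in \eqref{eq:update} is similar to the constraint reduction of \citet{CO2018}, and the constant step analysis follows \citet{CLW1996}.
For the use of relative values, see \citet{Bray2019} and the average-reward TD method of \citet{TCPO2026}.
The criterion $\mathcal L_r$ is a prequential likelihood \citep{Dawid1984}.
Finally, \eqref{eq:onestep} is Le Cam's one-step estimator with a discretized pilot \citep[Section 5.7]{vdV1998}.

\section{Theory}\label{sec:theory}

The model may change with $N$: this applies to $\cS$, $P$, $u$, $\mu$, $\theta_0$ and $\beta$.
The quantities $p,m,m',\cA,T,\Theta,s^\circ,B,L$, the wavelet and the tuning constants stay fixed.
The letters $c$ and $C$ denote positive constants that depend only on these fixed quantities and may change from line to line.

\subsection{Properties of the approximate value function}

We write $C^m(\R^p)$ for the H\"older space of order $m>0$, with a norm that dominates the supremum norm.

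\begin{asmp}\label{asm:model}
There are constants $B,L\ge1$ such that the following hold.
\begin{enumerate}
\item For each $s$, $G(s,x;\theta)$ is three times continuously differentiable in $(x,\theta)$ on $[-2B,2B]^{\cA}\times\Theta$.
On this set, its partial derivatives of orders one to three are bounded by $L$, and $\partial G/\partial x_a\ge1/L$.
\item For each $\theta$, $v_\theta$ extends to a function with $C^m(\R^p)$ norm at most $B$.
\item The law $\mu$ is invariant for the kernel $\sum_a\pi_0(a|s)P(s'|s,a)$.
\end{enumerate}
\end{asmp}

Assumption 1-1 covers logit, nested logit and nondegenerate probit shocks when the mean rewards and their first three derivatives in $\theta$ are bounded.
Assumption 1-2 is the smoothness condition of \citet{Imaizumi2015}, with a uniform bound imposed on differences of values.
The level of $V_\theta$ may be of order $1/(1-\beta)$.
Rewards, transitions and choice probabilities need not be smooth in $s$.
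Assumption 1-3 holds for a stationary panel.
It also holds for complete life cycles of length $T$ when the terminal state leads back to the initial law, which is the device used for the SLSTD.
We assume neither mixing nor uniqueness of the invariant law.

Fix $\theta$.
For $f,g:\cS\to[-2B,2B]$, put $h:=f-g$ and $\rho:=h-(\cT_\theta f-\cT_\theta g)$, the difference of the two Bellman residuals.
We measure the discrepancy between $f$ and $g$ by the symmetric quantity
\[
\cE(f,g):=\Var(\rho)+\|\pi_{\theta,f}-\pi_{\theta,g}\|^2+(1-\beta)\Var(h).
\]

\begin{lem}\label{lem:key}
Suppose that Assumption \ref{asm:model} holds and $\lambda\ge2L^4|\cA|^2$.
Then
\[
\Cov(e^{\lambda h},\rho)\ \ge\ c\,\cE(f,g)-C\|\pi_{\theta,g}-\pi_0\|^2 .
\]
There is also a constant $c_0>0$ such that the last term may be omitted whenever $\max_s|\pi_{\theta,g}(s)-\pi_0(s)|^2\le c_0(1-\beta)$.
\end{lem}

The proof is in Appendix \ref{app:key}.
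The important feature is that $1-\beta$ multiplies only the error in the values, and not the error in the choice probabilities.

When $\theta\ne\theta_0$, the data are not generated by $\pi_\theta$, and we do not claim that the recursion finds $v_\theta$.
The next lemma shows that its likelihood still measures the distance from $\pi_\theta$ to $\pi_0$, from above and from below.
Let
\[
\Lambda_r(\theta):=\sum_{\ell\le r}\sum_{(s,a)\in Z_\ell}\log\pi_0(a|s)-\mathcal L_r(\theta).
\]

\begin{lem}\label{lem:global}
Suppose that Assumption \ref{asm:model} holds with $m>p/2$, and run the recursion on $\cW_1$.
For each $\theta\in\Theta$, $r\le n/2$ and $z\ge1$, with probability at least $1-6e^{-z}$,
\[
c\,r\|\pi_\theta-\pi_0\|^2-Cz\ \le\ \Lambda_r(\theta)\ \le\ C\,r\|\pi_\theta-\pi_0\|^2+Cz .
\]
\end{lem}

The proof is in Appendix \ref{app:global}.

\subsection{Asymptotic properties of the estimator}

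\begin{asmp}\label{asm:id}
The following hold.
\begin{enumerate}
\item The ball of radius $1/L$ around $\theta_0$ lies in $\Theta$, and $\|\pi_\theta-\pi_0\|\ge|\theta-\theta_0|/L$ for all $\theta\in\Theta$.
\item $\max_s|v_\theta(s)-v_{\theta'}(s)|\le L|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.
\end{enumerate}
\end{asmp}

\begin{asmp}\label{asm:support}
There is a fixed compact set $\overline\cS\subset[0,1]^p$ that contains $\cS$ for every $N$, and $\liminf_N\mu(U)>0$ for every open set $U$ that meets $\overline\cS$.
\end{asmp}

Assumption \ref{asm:id} is a uniform version of the identification, nonsingularity and Lipschitz conditions of \citet{Imaizumi2015}.
Assumption \ref{asm:support} takes the place of the rank condition used in his proof.
The set $\overline\cS$ need not be known.
It may be finite or of lower dimension.

Near $\theta_0$, the recursion is more accurate than the parametric rate.

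\begin{lem}\label{lem:local}
Suppose that Assumptions \ref{asm:model}--\ref{asm:support} hold with $m>p/2$, and that $N(1-\beta)\to\infty$.
Let $\theta=\theta_N$ be nonrandom with $|\theta-\theta_0|=O(N^{-1/2})$, and run the recursion on $\cW_2$.
Then
\[
\sum_{\bar r<\ell\le n/2}\|\hat\pi_{\theta,\ell}-\pi_\theta\|^2=o_P(1).
\]
\end{lem}

The proof is in Appendix \ref{app:local}.
The sum has of order $N$ terms, so the root mean square error is $o_P(N^{-1/2})$.
This is why no orthogonality is needed in our main theorem.

\begin{them}\label{thm:main}
Suppose that Assumptions \ref{asm:model} and \ref{asm:id} hold with $m>p/2$, and choose the tuning constants as in Section \ref{sec:impl}.
\begin{enumerate}
\item[(a)] For every $N$, every $\beta\in[0,1)$ and every $z>0$,
\[
\Pr\big(\sqrt N|\tilde\theta-\theta_0|>z\big)\le Ce^{-cz}.
\]
\item[(b)] If in addition Assumption \ref{asm:support} holds and $N(1-\beta)\to\infty$, then $\hat I-I=o_P(1)$ and
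\[
\sqrt N(\hat\theta-\theta_0)=I^{-1}\frac1{\sqrt N}\sum_{i=1}^n\sum_{t=1}^T\sigma(s_{i,t},a_{i,t})+o_P(1).
\]
In particular, $\sqrt N\,\hat I^{1/2}(\hat\theta-\theta_0)$ converges in law to the standard normal distribution on $\R^d$.
\end{enumerate}
\end{them}

The proof is in Appendix \ref{app:main}.
The expansion in (b) is the classical expansion of the exact maximum likelihood estimator, so nothing is lost by the approximation.

\subsection{Sharpness of the conditions}

Call an estimator \textit{sample-based} if it is a possibly randomized function of the data, of $\cS$, $\beta$, the whole kernel $P$ and the law of $\epsilon$, and of the functions $u(s,\cdot,\cdot\,;\cdot)$ at the observed states $s$.
There is no limit on computation.
The SLSTD and the ExpTD are sample-based.

\begin{them}\label{thm:lower}
Let $p,T\ge1$ be arbitrary, $|\cA|=2$ and $\Theta=[-1,1]$.
\begin{enumerate}
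\item[(a)] Let $m>0$, and let $\beta=\beta_N$ be any sequence with $N(1-\beta)$ bounded.
There are two sequences of logit models, satisfying Assumptions \ref{asm:model}--\ref{asm:support} for large $N$ and having $I=1$, such that no sample-based estimator $\check\theta$ satisfies $\sqrt N(\check\theta-\theta_0)\stackrel d\to\mathcal N(0,1)$ along both.
\item[(b)] Let $0<m<p/2$.
There are constants $B,L,\kappa>0$ and a sequence $\beta=\beta_N$ with $N(1-\beta)\to\infty$ such that every sample-based estimator satisfies
\[
\liminf_{N\to\infty}\ \sup\ \Pr\big(\sqrt N|\check\theta-\theta_0|\ge N^{\kappa/2}\big)\ge\tfrac12 .
\]
The supremum is over logit models with this discount factor that satisfy Assumptions \ref{asm:model} and \ref{asm:id}.
\end{enumerate}
\end{them}

The proof is in Appendix \ref{app:lower}.
Part (a) shows that $N(1-\beta)\to\infty$ cannot be dropped from Theorem \ref{thm:main}(b); the value functions in its proof are even affine.
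Part (b) shows that $p/2$ cannot be lowered in Theorem \ref{thm:main}(a).
The theorem does not decide the case $m=p/2$, and part (b) makes no claim for a fixed $\beta$.

\section{Conclusion}

The ExpTD estimates a DMD with $O(N)$ evaluations of the Bellman equation at observed states.
With $m>p/2$ derivatives, it attains the $\sqrt N$ rate for every discount factor, and it is efficient as long as the effective horizon is small relative to the sample size.
No sample-based estimator improves either threshold.
The results assume a correctly specified model, known transitions and choice probabilities bounded away from zero.
The constants in our proofs are exponential in $\lambda B$, and the cost of the search is exponential in $d$.
We have not tried to optimize them, and we have not studied numerical performance.

\appendix

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

Let $\Psi(y):=(e^{\lambda y}-1)/\lambda-y$.
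This function is convex, $\Psi(0)=\Psi'(0)=0$, and $c\le\Psi''\le C$ on $[-8B,8B]$.
Put $\bar h:=h-\lambda^{-1}\log E_\mu e^{\lambda h}$.
Then $|\bar h|\le8B$ and $E_\mu\Psi'(\bar h)=0$.
For a state $s$, abbreviate $G(\cdot)=G(s,\cdot\,;\theta)$ and set
\[
x:=Q\bar h(s),\quad \omega:=\max_ax_a-\min_ax_a,\quad
M:=G(Qg(s)+x)-G(Qg(s)),\quad \pi:=\pi_{\theta,g}(s).
\]
We have $|M|\le\max_a|x_a|\le8B$.
The function $\bar\rho:=\bar h-M$ of $s$ differs from $\rho$ by a constant.

First, we compare $M$ with an exponential average of $x$.
Let $\tilde x:=x-M\one$.
Up to multiples of $\one$, which do not change the derivatives of $G$, the segment from $Qg(s)$ to $Qg(s)+\tilde x$ is the segment from $Qg(s)$ to $Qf(s)$.
So Assumption 1-1 applies on it.
Since $G$ takes the same value at both ends, $\bar\pi^\top\tilde x=0$, where $\bar\pi$ is the average of $\nabla G$ over the segment.
This is a probability vector with entries at least $1/L$.
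Therefore
\[
\max_a\tilde x_a\ge\omega/L,\qquad \max_a|\tilde x_a|\le\omega,\qquad |\pi_{\theta,f}(s)-\pi|\le C\omega .
\]
Convexity and Taylor's theorem give $-L|\cA|^2\omega^2/2\le\pi^\top\tilde x\le0$.
Apply $e^y\ge1+y+y^2/2$ to the largest coordinate of $\lambda\tilde x$, which is nonnegative, and $e^y\ge1+y$ to the others.
By the choice of $\lambda$,
\[
\sum_a\pi_ae^{\lambda\tilde x_a}\ge1-\frac{\lambda L|\cA|^2\omega^2}2+\frac{\lambda^2\omega^2}{2L^3}\ge1+\frac{\lambda^2\omega^2}{4L^3}.
\]
It follows that
\begin{equation}\label{eq:pointwise}
\sum_a\pi_a\Psi(x_a)-\Psi(M)=\frac{e^{\lambda M}}\lambda\Big(\sum_a\pi_ae^{\lambda\tilde x_a}-1\Big)-\pi^\top\tilde x\ \ge\ c\,\omega^2 .
\end{equation}

Next, we use the invariance of $\mu$.
The numbers $\Psi(x_a)$ differ from one another by at most $C\omega|x|$.
Hence replacing $\pi$ by $\pi_0(s)$ on the left of \eqref{eq:pointwise} changes it by at most
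\[
C|\pi-\pi_0(s)|\,\omega|x|\le\tfrac c2\omega^2+C'|\pi-\pi_0(s)|^2|x|^2 .
\]
Jensen's inequality and $\Psi(0)=0$ give $\Psi(x_a)\le\beta\sum_{s'}P(s'|s,a)\Psi(\bar h(s'))$.
Averaging over $s$ with Assumption 1-3 yields
\begin{equation}\label{eq:contract}
E_\mu\Psi(M)\le\beta E_\mu\Psi(\bar h)-cE_\mu\omega^2+CR,\qquad
R:=E_\mu\big[|\pi_{\theta,g}-\pi_0|^2|x|^2\big].
\end{equation}

Finally, strong convexity gives $\Psi'(\bar h)\bar\rho\ge\Psi(\bar h)-\Psi(M)+c\bar\rho^2$ and $\Psi(\bar h)\ge c\bar h^2$.
Combining these with \eqref{eq:contract},
\begin{equation}\label{eq:cov}
\Cov(e^{\lambda\bar h},\rho)=E_\mu[\Psi'(\bar h)\bar\rho]\ge c\big\{E_\mu\bar\rho^2+E_\mu\omega^2+(1-\beta)E_\mu\bar h^2\big\}-CR .
\end{equation}
The expression in braces is at least $c\,\cE(f,g)$, and $R\le C\|\pi_{\theta,g}-\pi_0\|^2$.
Multiplying by $E_\mu e^{\lambda h}\in[e^{-4\lambda B},e^{4\lambda B}]$ proves the first claim.
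For the second claim, Jensen's inequality and invariance give
\[
E_\mu|x|^2\le L\,E_\mu\sum_a\pi_0(a|s)x_a^2\le L\,E_\mu\bar h^2 .
\]
So $R\le c_0L(1-\beta)E_\mu\bar h^2$, which is absorbed in \eqref{eq:cov} when $c_0$ is small. \qed

\section{Proof of Lemma \ref{lem:global}}\label{app:global}

\paragraph{The basis.}
We use the following standard facts \citep[Chapters 3 and 6]{Meyer1992}.
Level $\nu$ contains $O(2^{\nu p})$ of the $\varphi_j$.
They are continuous and bounded by $C2^{\nu p/2}$, and at most $C$ of them are nonzero at any one point.
A function $f\in C^m(\R^p)$ equals its wavelet series on $[0,1]^p$, and its coefficients at level $\nu$ are at most $C\|f\|_{C^m}2^{-\nu(m+p/2)}$ in absolute value.

Since $p/2<m'<m$, the definitions \eqref{eq:basis} give $\sum_{j\ge1}b_j^2\le C$ and $\sup_s\sum_{j\ge1}\phi_j(s)^2\le C$.
Thus $|\Phi|$ and the diameters of the boxes are bounded uniformly in $k$.
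Also,
\begin{equation}\label{eq:eps}
\varepsilon_k:=e^{2\lambda B}\sup_s\sum_{j>k}b_j|\phi_j(s)|\le Ck^{-m/p}\log(2k),
\qquad\text{so}\quad N\varepsilon_k^2\le C\quad\text{and}\quad N\varepsilon_k^2\to0 .
\end{equation}
Identify $v_\theta$ with its extension.
The functions $e^{\mp\lambda v_\theta}$ have $C^m$ norm at most $C$ and equal $1$ at $s^\circ$.
Hence, for $b$ large enough,
\begin{equation}\label{eq:expand}
e^{\mp\lambda v_\theta}=1+\sum_{j\ge1}\alpha^\pm_{\theta,j}\phi_j\quad\text{on }[0,1]^p,\qquad
|\alpha^\pm_{\theta,j}|\le\frac{b_j}{2(\nu_j+1)} .
\end{equation}
Define $\psi^+(s,y):=e^{\lambda(y-v_\theta(s))}-1$ and $\psi^-(s,y):=1-e^{-\lambda(y-v_\theta(s))}$.
Call a point $w^\circ$ of the box a \textit{$\pm$ target} if $|F_{w^\circ}-\psi^\pm|\le\varepsilon_k$ on $\cS\times[-2B,2B]$.
Truncating \eqref{eq:expand} shows that $\cW_1$ contains targets of both signs and that $\cW_2$ contains a $+$ target.

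\paragraph{One step.}
Let $C_1:=1+\sup|\Phi|^2$, the supremum being over $s$, $y$ and $k$, and put
\[
X^\pm_\ell:=\Delta_\ell\,\psi^\pm(s_\ell,f_\ell(s_\ell))-\tfrac12C_1\eta\Delta_\ell^2 .
\]
We claim that, on either box and for every $\pm$ target $w^\circ$,
\begin{equation}\label{eq:step}
2\eta X^\pm_\ell\le|w_\ell-w^\circ|^2-|w_{\ell+1}-w^\circ|^2+\varepsilon_k^2 .
\end{equation}
In the first case of \eqref{eq:update}, the projection is nonexpansive and $\Delta_\ell w_\ell^\top\Phi_\ell\le0$.
Hence
\[
|w_{\ell+1}-w^\circ|^2\le|w_\ell-w^\circ|^2-2\eta\Delta_\ell F_{w^\circ}(s_\ell,f_\ell(s_\ell))+\eta^2\Delta_\ell^2|\Phi_\ell|^2,
\]
and \eqref{eq:step} follows from $2\eta|\Delta_\ell|\varepsilon_k\le\eta^2\Delta_\ell^2+\varepsilon_k^2$.
In the second case, $F_{w_\ell}(s_\ell,\cdot)$ has no zero and has the sign of $\Delta_\ell$.
If it is positive, then $f_\ell(s_\ell)=-2B$, where $\psi^\pm\le0$.
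If it is negative, then $f_\ell(s_\ell)=2B$, where $\psi^\pm\ge0$.
Either way $X_\ell^\pm\le0$ and $w_{\ell+1}=w_\ell$, so \eqref{eq:step} holds.

Let $E_\ell$ be the expectation given the steps before $\ell$.
Let $h_\ell$, $\rho_\ell$ and $\cE_\ell$ be the quantities of Lemma \ref{lem:key} for $(f,g)=(f_\ell,v_\theta)$.
Because $v_\theta-\cT_\theta v_\theta$ is constant, $\Delta_\ell=\rho_\ell(s_\ell)-\rho_\ell(\tilde s_\ell)$.
Therefore
\[
E_\ell X^\pm_\ell=\Cov(e^{\pm\lambda h_\ell},\pm\rho_\ell)-C_1\eta\Var(\rho_\ell),\qquad
|X_\ell^\pm|\le C,\qquad E_\ell(X^\pm_\ell)^2\le C\cE_\ell .
\]
Apply Lemma \ref{lem:key} to $(f_\ell,v_\theta)$ for the plus sign and to $(v_\theta,f_\ell)$ for the minus sign.
For $\eta$ small enough,
\begin{equation}\label{eq:drift}
E_\ell X^+_\ell\ge c\,\cE_\ell-C\|\pi_\theta-\pi_0\|^2,\qquad
E_\ell X^-_\ell\ge c\,\cE_\ell-C\|\hat\pi_{\theta,\ell}-\pi_0\|^2 .
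\end{equation}

\paragraph{Summation.}
Let $X_\ell$ be adapted, and let $\gamma>0$ satisfy $\gamma|X_\ell|\le1$.
Then $E_\ell e^{\pm\gamma X_\ell}\le\exp(\pm\gamma E_\ell X_\ell+\gamma^2E_\ell X_\ell^2)$.
By Markov's inequality, with probability at least $1-2e^{-z}$,
\begin{equation}\label{eq:mart}
\Big|\sum_{\ell\le r}(X_\ell-E_\ell X_\ell)\Big|\le\gamma\sum_{\ell\le r}E_\ell X_\ell^2+z/\gamma .
\end{equation}
By \eqref{eq:step} and \eqref{eq:eps}, $\sum_{\ell\le r}X_\ell^\pm\le C$.
Put $H:=r\|\pi_\theta-\pi_0\|^2$ and $\hat H:=\sum_{\ell\le r}\|\hat\pi_{\theta,\ell}-\pi_0\|^2$.
Apply \eqref{eq:mart} to $X^+$ and $X^-$ with a small constant $\gamma$, and use \eqref{eq:drift}.
With probability at least $1-4e^{-z}$,
\[
\sum_{\ell\le r}\|\hat\pi_{\theta,\ell}-\pi_\theta\|^2\le\sum_{\ell\le r}\cE_\ell\le C\{z+\min(H,\hat H)\}.
\]
The triangle inequality then gives $\hat H\le C(z+H)$ and $H\le C(z+\hat H)$.

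It remains to compare $\hat H$ with $\Lambda_r(\theta)=\sum_{\ell\le r}Y_\ell$, where $Y_\ell:=\sum_{Z_\ell}\log(\pi_0/\hat\pi_{\theta,\ell})$.
The conditional mean $E_\ell Y_\ell$ is $2T$ times the $\mu$-average of a Kullback--Leibler divergence.
All the probabilities involved are at least $1/L$.
So $Y_\ell$ is bounded, $E_\ell Y_\ell$ lies between two constant multiples of $\|\hat\pi_{\theta,\ell}-\pi_0\|^2$, and $E_\ell Y_\ell^2\le C\|\hat\pi_{\theta,\ell}-\pi_0\|^2$.
A third use of \eqref{eq:mart} gives $c\hat H-Cz\le\Lambda_r(\theta)\le C\hat H+Cz$, and the lemma follows. \qed

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

Assumptions 1-1 and 2-2 give
\begin{equation}\label{eq:lip}
\max_s|\pi_\theta(s)-\pi_0(s)|\le C|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta .
\end{equation}
For our sequence, the square of this bound is $O(1/N)=o(1-\beta)$.
So the second claim of Lemma \ref{lem:key} applies for large $N$, and $E_\ell X_\ell^+\ge c\,\cE_\ell$.
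Let $D(w)$ be the squared distance from $w$ to the compact set of $+$ targets in $\cW_2$.
Taking the target nearest to $w_\ell$ in \eqref{eq:step}, we obtain
\begin{equation}\label{eq:super}
E_\ell D(w_{\ell+1})\le D(w_\ell)-c\,\cE_\ell+\varepsilon_k^2 .
\end{equation}
In particular, $E\sum_{\ell\le n/2}\cE_\ell\le C$.

The condition $N(1-\beta)\to\infty$ implies $\bar r=o(N)$ and $\zeta_N:=\{\bar r(1-\beta)\}^{-1/2}\to0$.
Let $\tau$ be the first $\ell$ with $\Var(h_\ell)\le\zeta_N$.
If $\tau>\bar r$, then $\sum_\ell\cE_\ell\ge\bar r(1-\beta)\zeta_N=1/\zeta_N$.
Hence $\Pr(\tau>\bar r)\le C\zeta_N\to0$.
The event $\{\tau=\ell\}$ is determined before step $\ell$, so summing \eqref{eq:super} from $\tau$ gives
\[
E\Big[1\{\tau\le\bar r\}\sum_{\tau\le\ell\le n/2}\cE_\ell\Big]\le C(D_N^*+N\varepsilon_k^2),
\]
where $D_N^*$ is the supremum of $D(w)$ over $w\in\cW_2$ with $\Var(f_w-v_\theta)\le\zeta_N$, and $D_N^*=0$ if there is no such $w$.
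By \eqref{eq:eps}, it is enough to prove $D_N^*\to0$.

The set $\cB:=\prod_{j\ge1}[-b_j,b_j]$ is compact in the space of square summable sequences, and we embed $\cB_k$ in it by padding with zeros.
For $\alpha\in\cB$, put $W_\alpha:=1+\sum_j\alpha_j\phi_j$.
Let $g_\alpha$ be $-\lambda^{-1}$ times the logarithm of $W_\alpha$ clipped to $[e^{-2\lambda B},e^{2\lambda B}]$.
Then $g_\alpha$ is continuous on $[0,1]^p$, $g_\alpha(s^\circ)=0$, and $\sup_s|g_\alpha-g_{\alpha'}|\le C|\alpha-\alpha'|$.
Moreover, $f_w=g_\alpha$ for $w=(1,\alpha,0,0)$, and $v_\theta=g_{\alpha_\theta^+}$.

Take any sequence $w^N=(1,\alpha^N,0,0)\in\cW_2$ with $\Var(f_{w^N}-v_\theta)\to0$, and write $\bar\alpha^N:=\alpha^+_\theta$.
By compactness, it suffices to prove $D(w^N)\to0$ along a subsequence on which $\alpha^N\to\alpha$ and $\bar\alpha^N\to\bar\alpha$.
Along it, the variance of the fixed continuous function $g_\alpha-g_{\bar\alpha}$ tends to zero.
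By Assumption \ref{asm:support}, this function is constant on $\overline\cS$, and it vanishes at $s^\circ$.
Since $|g_{\bar\alpha}|\le B$, no clipping occurs there, and $W_\alpha=W_{\bar\alpha}$ on $\overline\cS$.

For $\xi\in(0,1)$, let
\[
\tilde\alpha^N:=\bar\alpha^N+(1-\xi)(\alpha-\bar\alpha)=(1-\xi)\alpha+\xi\bar\alpha+(\bar\alpha^N-\bar\alpha).
\]
The first expression shows that $W_{\tilde\alpha^N}=e^{-\lambda v_\theta}$ on $\overline\cS\supset\cS$.
The bound in \eqref{eq:expand} gives $|\bar\alpha_j|\le b_j/2$.
Since $\nu_j\to\infty$, it also gives $\sup_j|\bar\alpha_j^N-\bar\alpha_j|/b_j\to0$.
So the second expression shows that $\tilde\alpha^N\in\cB$ for large $N$.
Its first $k$ coordinates therefore define a $+$ target, and
\[
\limsup_ND(w^N)\le\lim_N|\tilde\alpha^N-\alpha^N|^2=\xi^2|\alpha-\bar\alpha|^2 .
\]
Letting $\xi\to0$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

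\paragraph{Part (a).}
Take $K\ge\max(1,\mathrm{diam}\,\Theta)$.
Put $z_j:=r_j4^{-j}$.
Since $n>4^{J-1}$, we have $z_j\ge2^{J-j}/8$.
For $j\le J-3$, let $\Omega_j$ be the event that the bounds of Lemma \ref{lem:global} hold with $(r,z)=(r_j,z_j)$ at every point of $\Theta_j$ within $5K2^{-j}$ of $\theta_0$.
These points are nonrandom, and there are at most $(10K+1)^d$ of them.
So $\Pr(\Omega_j^c)\le Ce^{-z_j}$.

Suppose that $\Omega_j$ holds and $|\theta^{(j-1)}-\theta_0|\le K2^{-(j-1)}$.
All candidates in \eqref{eq:zoom} are then within $5K2^{-j}$ of $\theta_0$, and one of them, say $\theta'$, is within $2^{-j}$.
By Assumption 2-1 and \eqref{eq:lip},
\[
c\,r_j|\theta^{(j)}-\theta_0|^2-Cz_j\le\Lambda_{r_j}(\theta^{(j)})\le\Lambda_{r_j}(\theta')\le Cz_j ,
\]
with constants that do not depend on $K$.
Hence $|\theta^{(j)}-\theta_0|\le K2^{-j}$ if $K$ is large enough.

Let $3\le i\le J$.
By induction, $|\theta^{(J-i)}-\theta_0|\le K2^{i-J}$ on $\bigcap_{1\le j\le J-i}\Omega_j$.
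The remaining rounds move the estimate by at most $3K2^{i-J}$ in total.
Therefore
\[
\Pr\big(|\tilde\theta-\theta_0|>4K2^{i-J}\big)\le C\sum_{i'\ge i}\exp(-2^{i'}/8)\le C\exp(-2^i/8).
\]
For $i>J$ the probability is zero.
As $2^{-J}\le\sqrt{T/N}$, this proves (a).

\paragraph{Expansion of the choice probabilities.}
By the implicit function theorem, $V_\theta$ has a derivative $\dot V$ at $\theta_0$.
By \eqref{eq:lip}, $|\sigma|\le C$.
Letting $\theta\to\theta_0$ in Assumption 2-1 shows that the eigenvalues of $I$ are at least $L^{-2}$.
We claim that, with $\vartheta:=\theta-\theta_0$,
\begin{equation}\label{eq:dqm}
\|\pi_\theta-\pi_0-\pi_0\,\sigma^\top\vartheta\|\le C|\vartheta|^2/\sqrt{1-\beta}.
\end{equation}
Put $g:=V_\theta-V_{\theta_0}-\dot V^\top\vartheta$.
Up to a multiple of $\one$, the vector $Q(V_\theta-V_{\theta_0})(s)$ is $O(|\vartheta|)$.
Expand $G$ and $\nabla_xG$ around $(QV_{\theta_0}(s),\theta_0)$, and subtract the corresponding identities for the derivatives in $\theta$.
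Uniformly in $s$, this gives
\[
g=\pi_0^\top Qg+q\quad\text{with }|q|\le C|\vartheta|^2,\qquad
\pi_\theta-\pi_0-\pi_0\,\sigma^\top\vartheta=(\nabla_x^2G)\,Qg+O(|\vartheta|^2).
\]
The first identity implies $\max_s|g|\le C|\vartheta|^2/(1-\beta)$.
By Jensen's inequality and invariance,
\[
E_\mu\Big[\sum_a\pi_0(a|s)(Qg)_a^2-(\pi_0^\top Qg)^2\Big]\le E_\mu g^2-E_\mu(g-q)^2\le2E_\mu[gq]\le\frac{C|\vartheta|^4}{1-\beta}.
\]
Since $(\nabla_x^2G)\one=0$ and $\pi_0\ge1/L$, the quantity $|(\nabla_x^2G)Qg|^2$ is at most $C$ times the variance in square brackets.
This proves \eqref{eq:dqm}.

\paragraph{Part (b).}
The pilot takes values in $\Theta_J$, which has a bounded number of points within $zN^{-1/2}$ of $\theta_0$ for each fixed $z$.
By (a) and a union bound, it suffices to prove the assertions when $\tilde\theta$ is replaced by an arbitrary nonrandom $\theta$ with $\vartheta=\theta-\theta_0=O(N^{-1/2})$.
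For such points, the right side of \eqref{eq:dqm} is $o(N^{-1/2})$.
Below, $\sum_\ell$ runs over $\bar r<\ell\le n/2$ and has $(1+o(1))N/(2T)$ terms.

With $\theta'=\theta+N^{-1/2}\mathbf e_i$, we have
\[
\hat\sigma_{\ell,i}-\sigma_i=\frac{\sqrt N(\hat\pi_{\theta',\ell}-\hat\pi_{\theta,\ell})-\pi_0\sigma_i+(\pi_0-\hat\pi_{\theta,\ell})\sigma_i}{\hat\pi_{\theta,\ell}} .
\]
Lemma \ref{lem:local} and \eqref{eq:dqm}, applied at $\theta$ and at each $\theta'$, therefore give
\begin{equation}\label{eq:scores}
\frac1N\sum_\ell\|\hat\sigma_\ell-\sigma\|^2=o_P(1),\qquad
\sum_\ell\|\hat\pi_{\theta,\ell}-\pi_0-\pi_0\,\sigma^\top\vartheta\|^2=o_P(1).
\end{equation}

We use two standard facts.
A sum of nonnegative adapted terms is $o_P(1)$ if the sum of their conditional means is $o_P(1)$.
A sum of martingale differences is $o_P(1)$ if the sum of their conditional variances is $o_P(1)$.
Both follow by stopping before the predictable sum exceeds a small level and applying Markov's inequality.

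By the first fact and \eqref{eq:scores}, $N^{-1}\sum^*|\hat\sigma_\ell-\sigma|^2=o_P(1)$.
With the law of large numbers for $\sigma\sigma^\top$, this gives $\hat I=I+o_P(1)$.
Next, let $U_\ell:=\sum_{Z_\ell}(\hat\sigma_\ell-\sigma)$.
Since $E_\ell|U_\ell|^2\le C\|\hat\sigma_\ell-\sigma\|^2$, the second fact gives $N^{-1/2}\sum_\ell(U_\ell-E_\ell U_\ell)=o_P(1)$.
At every state, $\sum_a\pi_0\sigma=0$ and $\sum_a\hat\pi_{\theta,\ell}\hat\sigma_\ell=0$.
So \eqref{eq:scores} and the Cauchy--Schwarz inequality give
\[
\frac1{\sqrt N}\sum_\ell E_\ell U_\ell=\frac{2T}{\sqrt N}\sum_\ell E_\mu\sum_a(\pi_0-\hat\pi_{\theta,\ell})\hat\sigma_\ell=-I\sqrt N\vartheta+o_P(1).
\]
The true scores are uncorrelated, because they are martingale differences within each agent.
Hence the $o(N)$ observations in the burn-in contribute $o_P(\sqrt N)$ to their sum, and
\[
\frac1{\sqrt N}\sum\nolimits^*\hat\sigma_\ell=\frac1{\sqrt N}\sum_{i,t}\sigma(s_{i,t},a_{i,t})-I\sqrt N\vartheta+o_P(1).
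\]
Substituting in \eqref{eq:onestep} gives the stated expansion.
The sums $\sum_t\sigma(s_{i,t},a_{i,t})$ are independent, bounded and centered, with covariance $TI$.
The Lindeberg theorem completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Both parts use a pair of models related by potential shaping \citep{NHR1999}.
Let $\cA=\{-1,1\}$.
Suppose that we are given a kernel $P$, a small $\delta>0$, and functions $g,\xi$ on $\cS$ with $Q\xi=0$.
Put $R(s,a):=\delta a+g(s)-(Qg(s))_a$, and define two logit models by
\begin{align*}
\text{Model 0:}&\quad\bar u(s,a;\theta)=\theta a+\xi(s),&\theta_0&=0,\\
\text{Model 1:}&\quad\bar u(s,a;\theta)=\theta a+\xi(s)+R(s,a),&\theta_0&=-\delta .
\end{align*}
Substitution in the Bellman equation shows that, for every $\theta$ and up to additive constants, $V_\theta=\xi$ in Model 0 and $V_\theta=\xi+g$ in Model 1.
In both models, $\pi_\theta(a|s)$ is proportional to $e^{(\theta-\theta_0)a}$.
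So the true actions are fair coin flips, and $I=1$.
We start both models from the same invariant law $\mu$, so the data have the same distribution in both.
Assumptions \ref{asm:model} and \ref{asm:id} hold with fixed $B$ and $L$ as soon as $g$ and $\xi$ have extensions with bounded $C^m$ norm.
We take $s^\circ=0$, write $\Pr_0$ and $\Pr_1$ for probabilities in the two models, and assume that $N$ is large.

\paragraph{Part (a).}
Let $N(1-\beta)\le A$.
Fix $x>0$ with $x^2>4A$, and put $D:=\lceil\sqrt N/x\rceil$.
The states are $j=-D,\dots,D$, placed at $((1+j/D)/2,0,\dots,0)$.
From $|j|<D$, the state moves to $j\pm1$ with probability
\[
\frac14\pm\Big(\frac a8+\frac{j(1-\beta)}{2\beta}\Big),
\]
and it stays at $j$ otherwise.
These are probabilities because $D(1-\beta)\to0$.
From $j=\pm D$, the next state is uniform on $\cS$.
Take $\xi=0$, $g(j)=16j/D$ and $\delta=4\beta/D$.
For $|j|<D$ we have $\beta E[j'|j,a]=j+\beta a/4$, so $R=0$.
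Thus the two reward functions differ only at the two end states.

Let $\mu_\partial$ be the invariant mass of the end states, and write $z=j/D$.
Under the true policy, the expected increment of $z^2$ is $1/(2D^2)+2z^2(1-\beta)/\beta$ at interior states and $-2/3+o(1)$ at the ends.
Its $\mu$-average is zero, so
\begin{equation}\label{eq:ends}
\frac1{2D^2}\le\mu_\partial\le\frac1{D^2}+4(1-\beta)\le\frac{x^2+4A}N .
\end{equation}

We now check Assumption \ref{asm:support} with $\overline\cS=[0,1]\times\{0\}^{p-1}$.
Let $U\subset(-1,1)$ be an open interval, and let $\chi\ge0$ be a nonzero smooth function with compact support in $U$.
The expected increment of $\chi(z)$ is at least $-C_\chi N^{-1}1\{z\in U\}$ at interior states, and at least $c_\chi>0$ at the ends.
Its $\mu$-average is zero.
Hence $\mu(z\in U)\ge c_\chi N\mu_\partial/C_\chi$, which is bounded away from zero by \eqref{eq:ends}.

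Let $\Omega$ be the event that no end state is observed.
Then $\Pr(\Omega)\ge(1-T\mu_\partial)^n\ge e^{-x^2-4A}-o(1)$.
On $\Omega$, a sample-based estimator receives the same input in both models.
Therefore
\[
\Pr(\Omega)\le{\Pr}_0(\check\theta\le-\delta/2)+{\Pr}_1(\check\theta>-\delta/2).
\]
We have $\sqrt N\delta/2\to2x$.
If the limit law were $\mathcal N(0,1)$ in both models, the right side would tend to $2\Pr\{\mathcal N(0,1)>2x\}\le e^{-2x^2}$.
This contradicts $x^2>4A$.

\paragraph{Part (b).}
Fix $0<\kappa<(1/2-m/p)/6$ and put
\[
D:=\lceil N^{1/2-\kappa}\rceil,\qquad\gamma:=N^\kappa/D,\qquad1-\beta:=\gamma/D,\qquad M:=\lceil N^{1/2+3\kappa}\rceil .
\]
Then $\gamma\to0$, and $N(1-\beta)$ is of order $N^{3\kappa}$.
There are $|\cS|=(2D+1)M$ states, numbered from $0$.
Let $q:=\lceil|\cS|^{1/p}\rceil$.
State $i$ has first coordinate $i/|\cS|$.
Its other coordinates are the last $p-1$ digits of $i$ in base $q$, each divided by $q$.
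Two states either differ in one of these digits or have numbers at least $q^{p-1}$ apart, so their distance is at least $1/q$.
A sum of disjoint bumps therefore extends any function bounded by $q^{-m}$ on $\cS$ to a function with bounded $C^m$ norm.
Since $|\cS|$ is of order $N^{1+2\kappa}$, the choice of $\kappa$ gives
\begin{equation}\label{eq:bump}
N^{-1/2+5\kappa}=o(q^{-m}).
\end{equation}

Divide the states into consecutive blocks $j=-D,\dots,D$ of size $M$.
From block $j$, the chain moves to an existing block $j'=j\pm1$ with probability
\[
\frac14\min\big(1,e^{\gamma(|j|-|j'|)}\big)\pm\frac a8\,1\{|j|<D\},
\]
and it stays in block $j$ otherwise.
The next state is uniform in the resulting block.
Under the true policy, detailed balance gives invariant block masses proportional to $e^{-\gamma|j|}$.
So every block has mass at most $C\gamma$, and each end block has mass at most $e^{-N^\kappa}$.

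Take $g:=j/(2D+1)$ on block $j$, and $\delta:=\beta/\{4(2D+1)\}$.
The function $g$ differs from the first coordinate minus $1/2$ by at most $1/D$.
By \eqref{eq:bump}, it has an extension with bounded $C^m$ norm.
For $|j|<D$ we have $E[j'-j|j,a]=a/4+d_j$, where $|d_j|\le\gamma/4$ and $d_j$ does not depend on $a$.
On these blocks, $R=(1-\beta)g-\beta d_j/(2D+1)$ depends only on $j$, and $|R|\le\gamma/D$.

Let $\mathcal H$ be the Euclidean space of functions on $\cS$ that sum to zero on every block.
Each $\xi\in\mathcal H$ satisfies $Q\xi=0$.
Draw $\xi$ as $N^{-1/2+4\kappa}$ times a standard Gaussian vector in $\mathcal H$.
With probability tending to one, $\max_s|\xi(s)|\le N^{-1/2+5\kappa}$.
By \eqref{eq:bump}, both models then satisfy Assumptions \ref{asm:model} and \ref{asm:id}.

The data are independent of $\xi$.
In a given period, the number of agents in a given block is binomial with mean $O(N^{1/2+2\kappa})=o(M)$.
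By Chernoff's inequality and a union bound, with probability tending to one, at most half of the states in each block are observed and no end block is observed.
Condition on such data.
Define $\zeta\in\mathcal H$ to equal $R$ at the observed states and to be constant on the unobserved states of each block.
Then $\sum_s\zeta(s)^2\le2N(\gamma/D)^2$.
At the observed states, Model 1 with $\xi$ has the same reward functions as Model 0 with $\xi+\zeta$.
The total variation distance between the laws of $\xi$ and $\xi+\zeta$ is at most
\[
N^{1/2-4\kappa}\sqrt{2N}\,\gamma/D=O(N^{-\kappa}).
\]
Thus, after averaging over $\xi$,
\[
{\Pr}_0(|\check\theta|\ge\delta/2)+{\Pr}_1(|\check\theta+\delta|\ge\delta/2)\ge1-o(1).
\]
Discarding the inadmissible $\xi$ changes this by $o(1)$.
So some admissible model has $\Pr(|\check\theta-\theta_0|\ge\delta/2)\ge1/2-o(1)$.
Since $\sqrt N\delta$ is of order $N^\kappa$, the claim follows. \qed

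\begin{thebibliography}{99}

\bibitem[Adusumilli and Eckardt(2025)]{AE2025}
Adusumilli, K. and Eckardt, D. (2025) Temporal-difference estimation of dynamic discrete choice models, \textit{The Review of Economic Studies}. First version: arXiv:1912.09509.

\bibitem[Aguirregabiria and Mira(2002)]{AM2002}
Aguirregabiria, V. and Mira, P. (2002) Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models, \textit{Econometrica}, \textbf{70}, 1519--1543.

\bibitem[Arcidiacono et~al.(2013)]{ABBJ2013}
Arcidiacono, P., Bayer, P., Bugni, F.~A. and James, J. (2013) Approximating high-dimensional dynamic models: Sieve value function iteration, \textit{Advances in Econometrics}, \textbf{31}, 45--95.

\bibitem[Boccardo et~al.(1992)]{BMP1992}
Boccardo, L., Murat, F. and Puel, J.-P. (1992) $L^\infty$ estimate for some nonlinear elliptic partial differential equations and application to an existence result, \textit{SIAM Journal on Mathematical Analysis}, \textbf{23}, 326--333.

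\bibitem[Bray(2019)]{Bray2019}
Bray, R.~L. (2019) Strong convergence and dynamic economic models, \textit{Quantitative Economics}, \textbf{10}, 43--65.

\bibitem[Cesa-Bianchi et~al.(1996)]{CLW1996}
Cesa-Bianchi, N., Long, P.~M. and Warmuth, M.~K. (1996) Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, \textit{IEEE Transactions on Neural Networks}, \textbf{7}, 604--619.

\bibitem[Cutkosky and Orabona(2018)]{CO2018}
Cutkosky, A. and Orabona, F. (2018) Black-box reductions for parameter-free online learning in Banach spaces, \textit{Conference on Learning Theory}.

\bibitem[Dawid(1984)]{Dawid1984}
Dawid, A.~P. (1984) Statistical theory: The prequential approach, \textit{Journal of the Royal Statistical Society, Series A}, \textbf{147}, 278--292.

\bibitem[Grill et~al.(2019)]{Grill2019}
Grill, J.-B., Darwiche Domingues, O., M\'enard, P., Munos, R. and Valko, M. (2019) Planning in entropy-regularized Markov decision processes and games, \textit{Advances in Neural Information Processing Systems}, \textbf{32}.

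\bibitem[Hotz and Miller(1993)]{HM1993}
Hotz, V.~J. and Miller, R.~A. (1993) Conditional choice probabilities and the estimation of dynamic models, \textit{The Review of Economic Studies}, \textbf{60}, 497--529.

\bibitem[Imaizumi(2015)]{Imaizumi2015}
Imaizumi, M. (2015) An approximation method for discrete Markov decision models with a large state space, arXiv:1506.06722.

\bibitem[Keane and Wolpin(1994)]{KW1994}
Keane, M.~P. and Wolpin, K.~I. (1994) The solution and estimation of discrete choice dynamic programming models by simulation and interpolation: Monte Carlo evidence, \textit{The Review of Economics and Statistics}, \textbf{76}, 648--672.

\bibitem[Kristensen et~al.(2021)]{KMMS2021}
Kristensen, D., Mogensen, P.~K., Moon, J.~M. and Schjerning, B. (2021) Solving dynamic discrete choice models using smoothing and sieve methods, \textit{Journal of Econometrics}, \textbf{223}, 328--360.

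\bibitem[Liu and Olshevsky(2021)]{LO2021}
Liu, R. and Olshevsky, A. (2021) Temporal difference learning as gradient splitting, \textit{International Conference on Machine Learning}. arXiv:2010.14657.

\bibitem[Luo and Sang(2022)]{LS2022}
Luo, Y. and Sang, P. (2022) Efficient estimation of structural models via sieves, arXiv:2204.13488.

\bibitem[Meunier et~al.(2025)]{MRZ2025}
Meunier, M., Reisinger, C. and Zhang, Y. (2025) Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo, arXiv:2503.21224.

\bibitem[Meyer(1992)]{Meyer1992}
Meyer, Y. (1992) \textit{Wavelets and Operators}, Cambridge University Press.

\bibitem[Ng et~al.(1999)]{NHR1999}
Ng, A.~Y., Harada, D. and Russell, S. (1999) Policy invariance under reward transformations: Theory and application to reward shaping, \textit{International Conference on Machine Learning}.

\bibitem[Nguyen(2025)]{Nguyen2025}
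Nguyen, H. (2025) Neural networks for efficient estimation of high-dimensional dynamic discrete choice models, working paper.

\bibitem[Ollivier(2018)]{Ollivier2018}
Ollivier, Y. (2018) Approximate temporal difference learning is a gradient descent for reversible policies, arXiv:1805.00869.

\bibitem[Rust(1987)]{Rust1987}
Rust, J. (1987) Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher, \textit{Econometrica}, \textbf{55}, 999--1033.

\bibitem[Sutton(1988)]{Sutton1988}
Sutton, R.~S. (1988) Learning to predict by the methods of temporal differences, \textit{Machine Learning}, \textbf{3}, 9--44.

\bibitem[Tian et~al.(2026)]{TCPO2026}
Tian, H., Chen, Z., Paschalidis, I.~Ch. and Olshevsky, A. (2026) Bridging the gap between average and discounted TD learning, arXiv:2605.02103.

\bibitem[Todorov(2006)]{Todorov2006}
Todorov, E. (2006) Linearly-solvable Markov decision problems, \textit{Advances in Neural Information Processing Systems}, \textbf{19}.

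\bibitem[Tsitsiklis and Van~Roy(1997)]{TR1997}
Tsitsiklis, J.~N. and Van~Roy, B. (1997) An analysis of temporal-difference learning with function approximation, \textit{IEEE Transactions on Automatic Control}, \textbf{42}, 674--690.

\bibitem[van~der Laan et~al.(2025)]{LBK2025}
van~der Laan, L., Bibaut, A. and Kallus, N. (2025) Efficient inference for inverse reinforcement learning and dynamic discrete choice models, arXiv:2512.24407.

\bibitem[van~der Laan and Kallus(2025)]{LK2025}
van~der Laan, L. and Kallus, N. (2025) Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing, arXiv:2512.23927.

\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A.~W. (1998) \textit{Asymptotic Statistics}, Cambridge University Press.

\bibitem[Vovk et~al.(2005)]{VTS2005}
Vovk, V., Takemura, A. and Shafer, G. (2005) Defensive forecasting, \textit{International Workshop on Artificial Intelligence and Statistics}.

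\end{thebibliography}

\end{document}
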